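# Machine learning on sets of reals

Claude

*Autonomous unpublished manuscript*

*No Borel measurable function can learn the finite subsets of the unit interval, yet those of the rationals are easy to learn. This note is about the sets in between. On a well-chosen set of $\aleph_1$ reals measurability costs nothing. From $\aleph_2$ on, the cost can be prescribed at will, for all $\aleph_k$ at once, subject to a single inequality.*

## Introduction

Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff [2] reduced EMX learning of the finite subsets of a set $X$ to a compression problem. One needs a number $d$ such that from any $d+1$ points of $X$ one point can be dropped and then recovered, up to finitely many possibilities, from the other $d$. If $|X|=\aleph_k$ the least such $d$ is $k+1$.

Hart [3] traced this result back to Kuratowski [9]. He also objected that the functions involved are not algorithms: on the unit interval they cannot be Borel measurable. Pestov [10] extended this to Lebesgue measurability. Hart's note ends with the remark that the population could have been coded by rational numbers, where the difficulty disappears.

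That remark suggests a question. *How large a population can be coded by real numbers if the learner has to be Borel measurable, and how many points must the learner then keep?*

Write $b_k$ for the least number of points that a Borel scheme must keep on a best possible set of $\aleph_k$ reals. I will show that ZFC proves
$$b_0=1,\qquad b_1=2,\qquad b_{k+1}\ge b_k+1,$$
and that every sequence with these properties can occur, with $\infty$ allowed as a value. For example, it is consistent that $2^{\aleph_0}=\aleph_2$, so that an arbitrary scheme needs three points, while the best Borel scheme on a set of size continuum needs exactly seventeen. In that model any $\aleph_2$ reals include sixteen Turing independent ones, but not always seventeen.

The closest earlier work is of two kinds. Törnquist and Weiss [12] and Andretta and Notaro [1] related $\Sigma^1_2$ decompositions of the whole of $\mathbb R^n$ to independence among the constructibility degrees; I use that connection for the lower bounds. Kumar and Shelah [7] showed that ZFC + ¬CH does not decide whether every set of continuum many reals has a Turing independent subset of the same size.

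The two extreme cases, $b_k=k+1$ and $b_2=\infty$, yield to standard methods: almost disjoint coding and adding Cohen reals, respectively. To my knowledge the intermediate values are new, as is the simultaneous control of all $b_k$.

The reader will need forcing and the $\Delta$-system lemma as presented in [8], and the basic facts on Borel functions from [5].

## 1. The learning problem on a subset

We write $\mathbb I$ for the unit interval, $[X]^n$ for the family of $n$-element subsets of $X$, and $\operatorname{fin}X$ for the family of finite subsets. Listing finite sets in increasing order makes $\operatorname{fin}\mathbb I$ a standard Borel space, on which membership and finite unions are Borel.

**Definition 1.1.** Let $X\subseteq\mathbb I$ be infinite. A *Borel scheme of size $d$* for $X$ is a Borel map $\eta:[\mathbb I]^d\to\operatorname{fin}\mathbb I$ such that every $A\in[X]^{d+1}$ has an element $x$ with $x\in\eta(A\setminus\{x\})$. We let $b(X)$ be the least size of such a scheme, and
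$$b_k=\min\{b(X):X\subseteq\mathbb I,\ |X|=\aleph_k\}.$$
Here $\min\emptyset=\infty$ and $\infty\pm1=\infty$.

The map $B\mapsto B\cup\eta(B)$ is then a $(d+1)\to d$ monotone compression scheme as in [2, 3], except that its values may contain points outside $X$. The schemes that we construct send subsets of $X$ to subsets of $X$, so this difference does not affect the main theorem.

By Hart's theorem, a set with $b(X)<\infty$ contains no uncountable Borel set. So it is the learner that will be explicit, and not the set on which it works.

### 1.1 Learning functions

Let $n(X)$ be the least $n$ for which there is a Borel map $G:\mathbb I^n\to\operatorname{fin}\mathbb I$ with
$$\Pr_{s\sim P^n}\bigl[P(G(s))\le\tfrac23\bigr]\le\tfrac13$$
for all finitely supported distributions $P$ on $X$. This is the sample size of the best Borel $(\frac13,\frac13)$-EMX learner. The arguments of [2] show that $b(X)$ determines it up to a constant factor. We repeat them so that measurability can be checked.

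**Proposition 1.2.** *We have $n(X)\le9\,b(X)$ and $b(X)\le\lceil\frac32n(X)\rceil$.*

*Proof.* Given a scheme $\eta$ of size $d$, put $H(S)=S\cup\bigcup\{\eta(B):B\in[S]^d\}$ and $G(s_1,\dots,s_n)=H^n(\{s_1,\dots,s_n\})$. The map $H$ is monotone, and every finite $T\subseteq X$ with more than $d$ points has a point $x$ with $T\subseteq H(T\setminus\{x\})$.

Hence any $s_0,\dots,s_n\in X$ all lie in $H^n(B)$ for a set $B$ consisting of at most $d$ of them. So for all but at most $d$ indices $i$, the point $s_i$ belongs to the $G$-image of the other $n$ points. By symmetry the expected value of $1-P(G(s))$ is at most $d/(n+1)$. Now take $n=9d$ and apply Markov's inequality.

Conversely, given $G$, let $d=\lceil\frac32n\rceil$ and $\eta(B)=\bigcup\{G(s):s\in B^n\}$. Suppose $\eta$ fails on $A\in[X]^{d+1}$. Then for $s\in A^n$ the set $G(s)$ contains no point of $A$ that is absent from $s$. For the uniform distribution $P$ on $A$ we therefore always have $P(G(s))\le n/(d+1)<\frac23$, a contradiction. ∎

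### 1.2 The answer

Call a sequence $\langle m_k:k\in\omega\rangle$ in $\mathbb N\cup\{\infty\}$ *admissible* if $m_0=1$, $m_1=2$, and $m_{k+1}\ge m_k+1$ for all $k$.

**Theorem 1.3.**

1. *The sequence $\langle b_k:k\in\omega\rangle$ is admissible.*
2. *Assume GCH. Let $\kappa$ be a cardinal of uncountable cofinality, and let $\langle m_k:k\in\omega\rangle$ be admissible, with $m_k=\infty$ whenever $\aleph_k>\kappa$. Then there is a cardinal-preserving forcing extension in which $2^{\aleph_0}=\kappa$ and $b_k=m_k$ for all $k$.*

Section 2 proves the first part. Sections 3–5 prove the second.

## 2. What ZFC has to say

An infinite set has no scheme of size $0$. If $X=\{x_n:n\in\omega\}$, put $\eta(\{x_n\})=\{x_i:i\le n\}$ and let $\eta$ be empty elsewhere. This shows that $b_0=1$.

The stepping-down argument of [2], see also [3, Lemma 3.4], preserves measurability.

**Lemma 2.1.** *If $Y\subseteq X\subseteq\mathbb I$ and $\aleph_0\le|Y|<|X|$, then $b(X)\ge b(Y)+1$.*

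*Proof.* Let $\eta$ be a Borel scheme of size $d$ for $X$. Take $z\in X\setminus Y$ outside all the sets $\eta(B)$ with $B\in[Y]^d$. Then $B\mapsto\eta(B\cup\{z\})$, with the value $\emptyset$ when $z\in B$, is a Borel scheme of size $d-1$ for $Y$. ∎

Thus $b_{k+1}\ge b_k+1$. It remains to show that $b_1\le2$, which we do by letting each point carry a list of its predecessors.

*An uncountable set with a Borel scheme of size two.* Let $\pi:\mathbb I\to\mathbb I^\omega$ be a Borel map all of whose fibers are uncountable. One can take a Borel isomorphism of $\mathbb I$ onto $\mathbb I^\omega\times\mathbb I$ followed by the projection. Choose distinct points $x_\alpha$, for $\alpha<\omega_1$, such that $\pi(x_0)$ is constant and, for $\alpha>0$, the sequence $\pi(x_\alpha)$ has range $\{x_\beta:\beta<\alpha\}$.

Let $h(y,z)$ be the set of terms of $\pi(z)$ up to and including the first occurrence of $y$, and let it be empty if $y$ does not occur. The map $\eta(\{y,z\})=h(y,z)\cup h(z,y)$ is Borel.

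Given three of our points, let $z$ be the one with the largest index. Name the other two $x$ and $y$, so that $x$ appears first in $\pi(z)$. Then $x\in\eta(\{y,z\})$. ∎

## 3. On coding set mappings by reals

We now turn an arbitrary set mapping into a Borel one. The coding must not create dependencies among the reals beyond those that we ask for.

The method combines almost disjoint coding [4] with additive secret sharing: each member of a finite set holds a share, and the shares add up to the value. Shelah [11] also uses finite conditions to turn a structure on a cardinal into a Borel one.

### 3.1 A decoding function

We define countable sets $T_n$ of *strings* and $\Lambda_n$ of *letters* by recursion. Let $T_n=\prod_{i<n}\Lambda_i$. A letter in $\Lambda_n$ consists of a *tag*, which is a natural number, and a *table*, which is a function from $\operatorname{fin}T_n$ to $\operatorname{fin}T_n$ with only finitely many nonempty values. The arguments of a table are called *addresses*. We regard $\operatorname{fin}T_n$ as an abelian group under symmetric difference.

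The space $K=\prod_n\Lambda_n$ is a computable copy of $\omega^\omega$, and we identify it with the irrationals in $\mathbb I$ by continued fractions. If $x$ is a point of $K$, or a string of length greater than $n$, then $x[n,s]$ denotes the entry at address $s$ in the table of $x(n)$.

For $B\in\operatorname{fin}K$ write $B{\restriction}n=\{x{\restriction}n:x\in B\}$ and put
$$\Phi_n(B)=\sum_{x\in B}x[n,B{\restriction}n].$$
There is at most one $S\in\operatorname{fin}K$ such that $\Phi_n(B)=S{\restriction}n$ for all large $n$. If there is one we set $\Phi(B)=S$. For all other $B\in\operatorname{fin}\mathbb I$ we set $\Phi(B)=\emptyset$.

The relation between $B$ and $S$ is Borel, so $\Phi$ is a Borel map by the Lusin–Souslin theorem [5, §15.A].

### 3.2 The partial order

Let $\kappa$ be an uncountable cardinal, and let $E$ assign a finite subset of $\kappa$ to each nonempty finite subset of $\kappa$. Call $A\subseteq\kappa$ *closed* if $E(u)\subseteq A$ for all nonempty finite $u\subseteq A$. Intersections of closed sets are closed, and the closure of $A$ has cardinality at most $|A|+\aleph_0$. In this section closed sets always belong to the ground model $V$.

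**Proposition 3.1.** *There is a ccc partial order $\mathbb P$ of cardinality $\kappa$, with a complete suborder $\mathbb P_A$ of cardinality at most $|A|+\aleph_0$ for each closed $A$, increasing with $A$, such that the following holds. If $\Gamma$ is $\mathbb P$-generic and $\Gamma_A=\Gamma\cap\mathbb P_A$, then in $V[\Gamma]$:*

*(a) there are distinct points $x_\alpha\in K$, for $\alpha<\kappa$, such that $\Phi(\{x_\alpha:\alpha\in u\})=\{x_\beta:\beta\in E(u)\}$ for all nonempty finite $u$;*

*(b) every real belongs to $V[\Gamma_A]$ for some countable closed $A$;*

*(c) if $A$ and $B$ are closed, then every real in $V[\Gamma_A]\cap V[\Gamma_B]$ belongs to $V[\Gamma_{A\cap B}]$.*

A condition $p$ consists of

- a height $n_p\ge1$ and a finite domain $a_p\subseteq\kappa$;
- distinct strings $p_\alpha\in T_{n_p}$, for $\alpha\in a_p$;
- a family $U_p$ of *promises*, which are nonempty sets $u\subseteq a_p$ with $E(u)\subseteq a_p$.

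Write $p(u,n)=\{p_\alpha{\restriction}n:\alpha\in u\}$. We let $q\le p$ if $n_q\ge n_p$, $a_q\supseteq a_p$, $U_q\supseteq U_p$, each $p_\alpha$ is an initial segment of $q_\alpha$, and
$$\sum_{\alpha\in u}q_\alpha[n,q(u,n)]=q(E(u),n)\qquad\text{whenever }u\in U_p\text{ and }n_p\le n<n_q.\tag{$*$}$$

The address and the right-hand side in $(*)$ depend only on the levels below $n$. Since the $p_\alpha$ are distinct, different promises have different addresses. So at each level we can satisfy all the equations by choosing one member of each promise and solving for its entry, whatever the other entries are. Entries that we do not specify will be $\emptyset$.

*Proof of (a).* By the preceding remark we can increase the height of any condition. We can add any $\alpha$ to its domain, because $T_{n_p}$ is infinite. Once $u\cup E(u)$ lies in the domain we can add $u$ to the promises. So the points $x_\alpha=\bigcup\{p_\alpha:p\in\Gamma,\ \alpha\in a_p\}$ are as required. ∎

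For closed $A$ let $\mathbb P_A=\{p:a_p\subseteq A\}$. Let $p|A$ be obtained from $p$ by keeping only the strings indexed by $a_p\cap A$ and the promises contained in $A$. It is a condition because $A$ is closed. We have $p\le p|A$, and the map $p\mapsto p|A$ preserves the order.

**Lemma 3.2.** *Suppose $q\in\mathbb P_A$, $q\le p|A$ and $n_q>n_p$. Then there is $r\le p$ with $r|A=q$ and $a_r=a_p\cup a_q$.*

*Proof.* Let $n_r=n_q$, $U_r=U_p\cup U_q$, and $r_\alpha=q_\alpha$ for $\alpha\in a_q$. Continue the strings $p_\alpha$ with $\alpha\notin A$ level by level. Use a tag that occurs nowhere in $q$, so that all strings of $r$ are distinct. For promises $u\in U_p$ contained in $A$, equation $(*)$ holds because $q\le p|A$. For every other $u\in U_p$ we solve $(*)$ for a member of $u\setminus A$. ∎

Since heights can be increased, every extension of $p|A$ in $\mathbb P_A$ is compatible with $p$. Also, two members of $\mathbb P_A$ with a common extension $r$ have the common extension $r|A$. Hence $\mathbb P_A$ is a complete suborder of $\mathbb P$.

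*Proof of the ccc and of (b).* Given uncountably many conditions, we may assume that their domains form a $\Delta$-system with root $a$. We may also assume that they have the same height, the same strings on $a$, and the same promises inside $a$. Take one of them, $p$, and a countable closed set $A\supseteq a_p$. Take another, $q$, with $a_q\cap A=a$. Then $p\in\mathbb P_A$ and $p\le q|A$, so $p$ and $q$ are compatible.

It follows that a nice name for a real involves only countably many conditions. It is therefore a $\mathbb P_A$-name for some countable closed $A$. ∎

### 3.3 No unintended dependencies

Part (c) needs more care. A promise may meet both $A\setminus B$ and $B\setminus A$, and then it ties the two sides together. The tags allow the $B$-side to keep such a promise for two different versions of the $A$-side at once.

*Proof of (c).* Put $C=A\cap B$ and treat reals as subsets of $\omega$. Suppose that $\dot y$ is a $\mathbb P_A$-name for a real, that $\dot z$ is a $\mathbb P_B$-name, and that $p$ forces $\dot y=\dot z\notin V[\Gamma_C]$.

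Let $p^0\le p$ have height $n_p+1$ and the same domain and promises as $p$. Form $p^1$ from $p^0$ by changing the last tag of $p^0_\alpha$ for every $\alpha\in a_p\setminus B$. Then $p^1\le p$ and $p^0|B=p^1|B$.

**Step 1.** *There are $l\in\omega$ and $q^0,q^1\in\mathbb P_A$, of height greater than $n_p+1$, such that $q^i\le p^i|A$ and $q^0|C=q^1|C$, and such that $q^0$ and $q^1$ decide "$l\in\dot y$" in opposite ways.*

Take a generic filter $\Gamma$ containing $p^0$. In $V[\Gamma_C]$ define
$$Q^i=\{q\in\mathbb P_A:q\le p^i|A,\ q|C\in\Gamma_C\}.$$
For every $l$, both sets contain a condition that decides "$l\in\dot y$". Indeed, by Lemma 3.2 the restrictions to $C$ of the deciding extensions of $p^i|A$ are dense in $\mathbb P_C$ below $p^i|C$, and $p^0|C=p^1|C\in\Gamma_C$.

Suppose no member of $Q^0$ ever disagreed with a member of $Q^1$. Then all members of $Q^0$ that decide "$l\in\dot y$" would do so in the same way. That way is the correct one, because $Q^0$ contains all members of $\Gamma_A$ below $p^0|A$. So the value of $\dot y$ would lie in $V[\Gamma_C]$, contrary to the choice of $p$.

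Hence some $\bar q^0\in Q^0$ and $\bar q^1\in Q^1$ disagree about some $l$. Their restrictions to $C$ have a common extension $s\in\mathbb P_C$, which we take to be higher than both. Lemma 3.2 gives $q^i\le\bar q^i$ in $\mathbb P_A$ with $q^i|C=s$.

**Step 2.** *There are $r^0$ and $r^1$ with $r^i\le p^i$, $r^i\le q^i$ and $r^0|B=r^1|B$.*

We give $r^i$ the height of $q^i$, the domain $a_p\cup a_{q^i}$ and the promises $U_p\cup U_{q^i}$. On $a_{q^i}$ it has the strings of $q^i$. The strings $p^i_\alpha$ with $\alpha\in a_p\setminus A$ are continued level by level, for both $i$ at once, using a tag that occurs in neither $q^0$ nor $q^1$. We keep $r^0_\alpha=r^1_\alpha$ for $\alpha\in a_p\cap B$; for $\alpha\in C$ this is automatic.

At a level $n\ge n_p+1$, each $u\in U_p$ gives an equation $(*)$ for $r^0$ and one for $r^1$. There are four cases.

- If $u\subseteq A$, both equations hold because $q^i\le p^i|A$.
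- If $u\subseteq B$ and $u\not\subseteq A$, then $u\cup E(u)\subseteq B$, so the two equations coincide. We solve for a member of $u\setminus A$.
- If $u\subseteq A\cup B$ and $u$ meets both $A\setminus B$ and $B\setminus A$, then the addresses $r^0(u,n)$ and $r^1(u,n)$ differ. Indeed, for $\alpha\in u\setminus B$ each of them contains exactly one string extending $p_\alpha$, and these two strings have different tags at level $n_p$. We choose a member of $u\setminus A$ and solve the two equations for its entries at these two addresses.
- If $u\not\subseteq A\cup B$, we choose a member of $u$ outside $A\cup B$ and solve for it separately in $r^0$ and $r^1$.

These choices do not interfere with each other. If $u\ne v$, then $r^i(u,n)\ne r^{i'}(v,n)$ for all $i$ and $i'$, as one sees by cutting the strings down to length $n_p$.

The conditions $r^0|B$ and $r^1|B$ have the same strings. Both have domain $(a_p\cap B)\cup a_s$, and both have as promises those of $p|B$ and those of $s$. So they are equal.

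**Step 3.** Take $t\le r^0|B$ in $\mathbb P_B$ that decides "$l\in\dot z$". It is compatible with $r^0$ and with $r^1$. One of these decides "$l\in\dot y$" the other way, although both force $\dot y=\dot z$. This contradiction completes the proof of Proposition 3.1. ∎

## 4. A generic compression scheme

We next need a scheme of size $m_k$ on $\aleph_k$ points from which no smaller scheme can be extracted, even by bundling countably many points into one. We start from an optimal scheme and then choose generically which superfluous point to drop. Komjáth and Shelah [6] likewise force a set mapping inside a given one, in their case to exclude free sets.

The optimal scheme comes from [2] and goes back to [9].

**Fact.** *If $|W|\le\aleph_k$, there are maps $c,F:\operatorname{fin}W\to\operatorname{fin}W$ such that $|c(u)|\le k+1$ and $c(u)\subseteq u\subseteq F(c(u))$ for all $u$.*

For the proof one orders $W$ in type at most $\omega_k$, keeps the largest point of $u$, and, if $k>0$, applies the inductive hypothesis to the predecessors of that point. Replacing $F(v)$ by $\bigcup_{w\subseteq v}F(w)$, we may assume that $F$ is monotone.

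From now on $V$ satisfies GCH, and $\kappa$ and $\langle m_k:k\in\omega\rangle$ are as in Theorem 1.3. Call $k$ *active* if $k\ge2$ and $m_k<\infty$. For the active $k$ fix pairwise disjoint sets $W_k\subseteq\kappa$ with $|W_k|=\aleph_k$, leaving $\kappa$ many points unused. Fix maps $c_k$ and $F_k$ on $\operatorname{fin}W_k$ as in the Fact.

Let $D$ be the union of the families $[W_k]^{m_k+1}$. For $u\in[W_k]^{m_k+1}$ we call $c_k(u)$ the *core* of $u$, and we call its other points *spare*. There are at least $m_k-k\ge1$ spare points.

Let $\mathbb S$ consist of the countable partial functions on $D$ that pick a spare point from each set in their domain, ordered by extension. It is $\sigma$-closed, and it has the $\aleph_2$-cc by CH and the $\Delta$-system lemma. Let $g:D\to\kappa$ be the generic function and put $V'=V[g]$. Cardinals and cofinalities are preserved and no countable sequences of ordinals are added. So in $V'$ we have $\lambda^{\aleph_0}=\lambda$ for every cardinal $\lambda$ of uncountable cofinality.

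In $V'$ define
$$E(v)=\{\alpha\in W_k\setminus v:g(v\cup\{\alpha\})=\alpha\}\qquad\text{for }v\in[W_k]^{m_k}.$$
If $\alpha\in E(v)$, then the core of $v\cup\{\alpha\}$ lies in $v$. Hence $E(v)\subseteq F_k(v)$, and $E(v)$ is finite.

For use in Section 6 we also choose, among the unused points, pairwise disjoint sets $W'_k$ of size $\aleph_k$ for all $k$ with $\aleph_k\le\kappa$. By the Fact there are finite-to-one maps $\sigma_k:[W'_k]^{k+2}\to[W'_k]^{k+1}$ with $\sigma_k(v)\subseteq v$. We put $E(v)=\sigma_k(v)$ on their domains and $E(v)=\emptyset$ everywhere else. These values have no effect on which sets are closed.

The next lemma says that among any $\aleph_2$ countable blocks there are a certain number that $E$ does not connect.

**Lemma 4.1.** *Let $j\ge2$, let $r$ be a natural number with $2\le r\le m_j-j+1$, and let $Z$ be the union of the $W_k$ with $k<j$. The following holds in $V'$. If $C\subseteq\kappa$ is countable and $\langle B_\xi:\xi<\omega_2\rangle$ is a sequence of pairwise disjoint countable subsets of $\kappa\setminus Z$, then there are distinct $\xi_1,\dots,\xi_r$ and closed sets $M_1,\dots,M_r$ such that for all $i$*
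$$Z\cup C\cup\bigcup_{l\ne i}B_{\xi_l}\subseteq M_i\qquad\text{and}\qquad M_i\cap B_{\xi_i}=\emptyset.$$

*Proof.* The set $C$ belongs to $V$. We work in $V$, below an arbitrary condition $s$ that forces $\langle\dot B_\xi:\xi<\omega_2\rangle$ to be as stated. Call $N\subseteq\kappa$ *$F$-closed* if $F_k(v)\subseteq N$ for all active $k$ and all finite $v\subseteq N\cap W_k$. An $F$-closed set that contains the core of some $u\in D$ contains all of $u$.

For each $\xi$ take $s_\xi\le s$ that decides $\dot B_\xi$, with value $B_\xi$. Take a countable $F$-closed set $N_\xi\supseteq C\cup B_\xi\cup\bigcup\operatorname{dom}s_\xi$. Extend $s_\xi$ so that its domain is $\{u\in D:u\subseteq N_\xi\}$.

By CH there are $\aleph_2$ many $\xi$ for which the $N_\xi$ form a $\Delta$-system with root $R$ and the $s_\xi$ agree on the subsets of $R$. The root is $F$-closed. These conditions are pairwise compatible, so the corresponding $B_\xi$ are pairwise disjoint, and all but countably many of them miss $R$. Choose $r$ such indices and rename them $1,\dots,r$. Put
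$$s^*=\bigcup_l s_l\qquad\text{and}\qquad M_i=Z\cup\bigcup_{l\ne i}N_l .$$
The two displayed requirements of the lemma hold. It remains to extend $s^*$ to a condition that forces every $M_i$ to be closed.

Let $u\in[W_k]^{m_k+1}$, where $k\ge j$ is active; note that $u$ misses $Z$. Call a spare point $\alpha$ of $u$ *$i$-bad* if $u\setminus M_i=\{\alpha\}$, and *bad* if it is $i$-bad for some $i$. Call $u$ *critical* if it has a bad point. If $u$ has an $i$-bad point, then its core lies in $M_i\setminus Z$.

(1) *There are only countably many critical sets.* The core of a critical set $u$ lies in the countable set $\bigcup_lN_l$, and $u\subseteq F_k(c_k(u))$.

(2) *No critical set is contained in a single $N_l$.* Suppose that $u\subseteq N_l$ and that $\alpha$ is $i$-bad. Then $l=i$, because $\alpha\notin M_i$. So the core of $u$ lies in $(N_i\cap M_i)\setminus Z\subseteq R$. Hence $u\subseteq R\subseteq M_i$, a contradiction.

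(3) *Every critical set has a spare point that is not bad.* Otherwise some critical $u$ has at least $m_k-k\ge m_j-j\ge r-1$ bad points. For each $i$ at most one point is $i$-bad. So there is an $l$ such that $u$ has an $i$-bad point for every $i\ne l$. The core of $u$ then lies in
$$\bigcap_{i\ne l}M_i\setminus Z\subseteq N_l .$$
Hence $u\subseteq N_l$, contrary to (2).

By (1), (2) and (3) we can extend $s^*$ to a condition that picks, from every critical set, a spare point that is not bad. Suppose $g$ extends this condition, $v\subseteq M_i$, and $\alpha\in E(v)\setminus M_i$. Then $v\in[W_k]^{m_k}$ for some active $k$, and $k\ge j$ because $\alpha\notin Z$. But then $\alpha=g(v\cup\{\alpha\})$ is an $i$-bad point of $v\cup\{\alpha\}$, which we have excluded. ∎

## 5. Every admissible sequence occurs

Apply Proposition 3.1 in $V'$ to the mapping $E$. Our model is $V'[\Gamma]$. It has the same cardinals as $V$. It satisfies $2^{\aleph_0}=\kappa$, because $\mathbb P$ adds $\kappa$ reals, is ccc, and has cardinality $\kappa=\kappa^{\aleph_0}$.

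*The upper bound.* For active $k$ let $X_k=\{x_\alpha:\alpha\in W_k\}$. If $u\in[W_k]^{m_k+1}$ and $\alpha=g(u)$, then $\alpha\in E(u\setminus\{\alpha\})$. By Proposition 3.1(a), the restriction of $\Phi$ to $[\mathbb I]^{m_k}$ is a Borel scheme for $X_k$. So $b_k\le m_k$. ∎

For the lower bound we must deal with all sets of reals in the model. Call a finite set $S$ of reals *independent over* a real $z$ if $y\notin L[z,S\setminus\{y\}]$ for all $y\in S$. Here finitely many reals are identified with their join.

**Proposition 5.1.** *In $V'[\Gamma]$, let $j\ge2$, let $n<m_j$, and let $z$ be a real. Every set $Y$ of $\aleph_j$ reals has an $n$-element subset that is independent over $z$.*

*Proof.* As $m_j>j$ and subsets of independent sets are independent, we may assume $n\ge j$. Put $r=n-j+2$, so that $2\le r\le m_j-j+1$. Let $Z$ be as in Lemma 4.1; it has cardinality at most $\aleph_{j-1}$.

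We first find a set $Y_2\subseteq Y$ of size $\aleph_2$ that has, over every real, an independent subset of size $r$.

Let $p\in\Gamma$ force that $\dot Y$, a name for $Y$, is a set of $\aleph_j$ reals. In $V'$ we choose countable closed sets $A_\xi$ and $\mathbb P_{A_\xi}$-names $\dot y_\xi$ by recursion on $\xi<\omega_2$. At stage $\xi$ let $Z_\xi$ be the closure of $Z\cup\bigcup_{\zeta<\xi}A_\zeta$. It has cardinality at most $\aleph_{j-1}$, so $V'[\Gamma_{Z_\xi}]$ is forced to contain at most $\aleph_{j-1}^{\aleph_0}=\aleph_{j-1}$ reals. Hence there is a nice name $\dot y_\xi$ with
$$p\Vdash\dot y_\xi\in\dot Y\setminus V'[\Gamma_{Z_\xi}].$$
We choose $A_\xi$ so that this is a $\mathbb P_{A_\xi}$-name. The values $y_\xi$ are distinct; let $Y_2$ be the set of them.

Let $z'$ be any real, and take a countable closed $C\in V'$ with $z'\in V'[\Gamma_C]$. Since CH holds in $V'$, we can find there $\aleph_2$ many $\xi$ for which the $A_\xi$ form a $\Delta$-system, with root $A$. After discarding the first of these indices we have $A\subseteq Z_\xi$ for all the rest. Apply Lemma 4.1 to $C\cup A$ and the blocks $A_\xi\setminus(A\cup Z)$. We obtain $\xi_1,\dots,\xi_r$ and closed sets $M_i$ with
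$$C\cup\bigcup_{l\ne i}A_{\xi_l}\subseteq M_i\qquad\text{and}\qquad A_{\xi_i}\cap M_i\subseteq A\cup Z\subseteq Z_{\xi_i}.$$
The model $V'[\Gamma_{M_i}]$ contains $z'$ and all $y_{\xi_l}$ with $l\ne i$. It does not contain $y_{\xi_i}$, for otherwise Proposition 3.1(c) would put that real in $V'[\Gamma_{Z_{\xi_i}}]$. So $\{y_{\xi_1},\dots,y_{\xi_r}\}$ is independent over $z'$.

The remaining $j-2$ points come from Kuratowski's counting argument. Choose $Y_2\subseteq Y_3\subseteq\dots\subseteq Y_j\subseteq Y$ with $|Y_i|=\aleph_i$. For $i=j,j-1,\dots,3$ in turn, choose $w_i\in Y_i$ outside all the models $L[z,w_{i+1},\dots,w_j,T]$ with $T\in\operatorname{fin}Y_{i-1}$. This is possible because each of these models contains at most $\aleph_1$ reals.

Finally take $S\in[Y_2]^r$ independent over the join of $z,w_3,\dots,w_j$. Then $S\cup\{w_3,\dots,w_j\}$ has $n$ elements and is independent over $z$. ∎

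*The lower bound.* Let $j\ge2$ and $n<m_j$. Let $Y\subseteq\mathbb I$ have cardinality $\aleph_j$, and let $\eta:[\mathbb I]^n\to\operatorname{fin}\mathbb I$ be Borel. Take a real $z$ that codes both $\eta$ and an enumeration of a countably infinite set $Y_0\subseteq Y$. By $\Sigma^1_1$-absoluteness, $\eta(B)\subseteq L[z,B]$ for every $B$.

Take $S\in[Y]^n$ independent over $z$, and take $y_0\in Y_0\setminus(S\cup\eta(S))$. For $y\in S$ we have
$$\eta\bigl((S\setminus\{y\})\cup\{y_0\}\bigr)\subseteq L[z,S\setminus\{y\}],$$
and this model does not contain $y$. So no point of $S\cup\{y_0\}$ is recovered from the others, and $\eta$ is not a scheme for $Y$. Hence $b_j\ge m_j$. ∎

This completes the proof of Theorem 1.3. By Shoenfield's absoluteness theorem, the lower bound applies equally to schemes whose graph is $\boldsymbol\Sigma^1_2$.

## 6. Back to algorithms

### 6.1 A limit is needed

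For all active $k$ the optimal scheme is the same function $\Phi$, and its definition does not depend on the sequence $\langle m_k:k\in\omega\rangle$. On subsets of $X_k$ it is the limit of the finite computations $\Phi_n$.

The limit cannot be avoided: no scheme $\eta$ of size $d$ for an uncountable set $X$ is continuous on $[X]^d$ for the Hausdorff metric. To see this, take a nonempty $Y\subseteq X$ without isolated points. If $\eta$ were continuous, then for each $i$ the set of $A\in[Y]^{d+1}$ whose $i$th point is recovered from the others would be closed. It has empty interior, being finite along the $i$th coordinate. Finitely many such sets cannot cover $[Y]^{d+1}$.

### 6.2 Compressing is easier than reconstructing

Hart [3, Proposition 3.1] showed that a compression scheme amounts to a finite-to-one map $\sigma$ that selects the points to be kept. For Borel maps on subsets of $\mathbb I$ this equivalence can fail completely.

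**Theorem 6.1.** *In the model of Section 5, whenever $\aleph_k\le\kappa$, there are a set $X\subseteq\mathbb I$ of cardinality $\aleph_k$ and a Borel map $\sigma:[\mathbb I]^{k+2}\to[\mathbb I]^{k+1}$ that satisfies $\sigma(A)\subseteq A$ and is finite-to-one on $[X]^{k+2}$.*

*In particular it is consistent that a set of size continuum has such a Borel compression from four points to three, while no set of size continuum has a Borel learning function.*

*Proof.* Let $X=\{x_\alpha:\alpha\in W'_k\}$. Put $\sigma(A)=\Phi(A)$ if this is a $(k+1)$-element subset of $A$, and $\sigma(A)=A\setminus\{\max A\}$ otherwise. On $[X]^{k+2}$ this map is a copy of $\sigma_k$. For the second statement take $\kappa=\aleph_2$ and $m_2=\infty$, and use Proposition 1.2. ∎

### 6.3 Turing independent sets

A finite set of reals is *Turing independent* if none of its members is computable from the others. For $k\ge1$ let $t_k$ be the supremum of those $n$ for which every set of $\aleph_k$ reals has a Turing independent subset of size $n$.

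**Theorem 6.2.** *ZFC proves that $t_1=1$ and $t_{k+1}\ge t_k+1$. In the model of Section 5 we have $t_k=m_k-1$ for all $k\ge1$. So there are no other restrictions on the sequence $\langle t_k:k\ge1\rangle$.*

*Proof.* Every uncountable set has a noncomputable member, and there are uncountable chains of Turing degrees. So $t_1=1$.

Let $n$ be a natural number with $1\le n\le t_k$, and let $|Y|=\aleph_{k+1}$. Take $Y'\subseteq Y$ of size $\aleph_k$, and take $w\in Y$ that is not computable from any finite subset of $Y'$. Remove from $Y'$ the countably many reals that $w$ computes. There are $y_1,\dots,y_n\in Y'$ such that the $n$ joins $y_i\oplus w$ are Turing independent. Then so are $y_1,\dots,y_n,w$. Hence $t_{k+1}\ge t_k+1$.

In our model, Proposition 5.1 gives $t_k\ge m_k-1$ for $k\ge2$. For the reverse inequality, note that every $y\in\Phi(B)$ is computable from $B$. Indeed, for a suitable $n_0$ and all $n\ge n_0$, the string $y{\restriction}n$ is the only member of $\Phi_n(B)$ that extends $y{\restriction}n_0$.

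Now let $k$ be active, let $Y_0\subseteq X_k$ be countably infinite, and let $z$ compute all members of $Y_0$. Given $S\in[X_k\setminus Y_0]^{m_k}$, pick $y_0\in Y_0\setminus\Phi(S)$. Some point of $S\cup\{y_0\}$ lies in the $\Phi$-image of the others, and it is not $y_0$. That point is computable from $z$ and the rest of $S$. So $\{x\oplus z:x\in X_k\setminus Y_0\}$ has no Turing independent subset of size $m_k$. ∎

### 6.4 What is left …

One can define numbers $s_k\le b_k$ by requiring only that the selecting map $\sigma$ be Borel. Theorem 6.1 shows that they can all have the least possible value, $k+1$, whatever the $b_k$ are. I do not know whether the $s_k$ can themselves be prescribed as freely as the $b_k$.
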